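\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\relu}{ReLU}

\title{Can More Rounds Make Up for Fewer Neurons?\\
\large A Polynomial Lower Bound for ReLU Graph Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing networks can separate the same graphs as the Weisfeiler--Leman test, and a basic problem is to determine how large they must be to do so. With random weights, polylogarithmically many ReLU neurons per round suffice for any one pair of $n$-vertex graphs. We ask whether a single network of this size can handle all pairs, given real weights and as many extra rounds as it needs. The answer is negative. Matching just two rounds of the test requires $\Omega(\sqrt n/\log^3 n)$ nonlinear units in total, at any depth. The bound allows unlimited feature dimension, sum, mean and max aggregation, and a virtual node of unlimited computational power. A polynomial bound also holds when messages are computed from both endpoints of an edge by networks of bounded depth, and this yields an exponential depth separation for message functions. The proof builds a nested sequence of graph families, giving up a few vertices for each neuron in order to keep the network affine on all the others.
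\end{abstract}

\section{Introduction}

A central result on graph neural networks is that message passing separates exactly the graphs that the Weisfeiler--Leman (WL) test separates \cite{xu,morris}. The network in this result depends on the number of vertices $n$. The problem of how it must grow was raised in \cite{grohe} and is the subject of \cite{aamand}. For analytic non-polynomial activations there is no growth, as one neuron per round suffices \cite{amir,bravo}. For the ReLU some growth is necessary, but a network with random weights and polylogarithmically many neurons per round handles any one pair of graphs with high probability \cite{aamand}. This leaves open whether one small ReLU network can handle all pairs, if it has real weights and may run for more rounds than the test.

There is a concrete reason to expect extra rounds to help. The usual way to fool a ReLU network is to place two multisets with the same sum inside one linear region. With an extra round, however, the network can compute the mean of a multiset and put a breakpoint exactly there. This splits the multiset however close together its elements are. The linear regions now depend on the graph, so we cannot first choose a region and then build a graph inside it.

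In this paper we show that extra rounds cannot bring the size down to polylogarithmic. Every network with $S$ nonlinear units fails on two connected graphs with $O(S^2\log^6 S)$ vertices that the WL test separates in two rounds. Linear operations and sum aggregations are free of charge, so neither the number of rounds nor the feature dimension enters the bound. The two graphs look very different to the test: one color covers more than two thirds of the first, and no color covers a third of the second. Two rounds is the earliest point at which this can happen, since one round is matched with $O(\log n)$ neurons.

We then consider messages that depend on both endpoints of an edge. The size must still be polynomial as long as each message function has bounded depth. As a consequence, we get a graph parameter that is computed with $O(\log n)$ neurons using deep message functions, and needs polynomially many using shallow ones, regardless of the number of rounds.

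The proof encodes a list of integer points as a graph. As long as the features are affine in the points, message passing sees only the first two moments of the list. For each neuron we fix a few points, and confine the rest to a thin slab on one side of its breakpoint. The fixed points are chosen so that the moments of the whole list do not change at all. The main work is to do this with small integers, since the size of the graph grows with their magnitude.

Our results decide between polylogarithmic and polynomial size, but they do not determine the exponent, which for two rounds lies between $1/2$ and $1$. They do not cover attention, or two-endpoint message functions of unbounded depth. They are also worst-case results: the hard graphs depend on the network, as they must in view of \cite{aamand}.

\section{Related Work}

The closest works are \cite{aamand} and \cite{khalife}. Along with its randomized construction, the work of \cite{aamand} proves a logarithmic lower bound on the number of ReLU neurons in a single round. The work of \cite{khalife} allows any number of rounds, and shows that a fixed network with piecewise polynomial activations confuses the roots of two trees of depth two. Such trees cannot give more than a logarithmic bound, because $O(\log n)$ ReLU neurons tell their roots apart (see the proof of Theorem~\ref{thm:upper}). The works of \cite{amir,reshef} show that piecewise linear pooling is not injective, and \cite{amir} gives a quantitative version for finite alphabets by counting linear regions. There the pooled function is fixed before the input is chosen. We know of no earlier superlogarithmic bound for real weights when the network may take arbitrarily many rounds to match a fixed number of WL rounds.

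Another line of work limits the number of bits in a feature. This gives lower bounds through communication complexity \cite{loukas,cui} or by counting outputs \cite{lost}. These arguments do not apply to real weights, where one feature can encode the entire graph. Indeed, our lower bound is false for the sigmoid \cite{amir,bravo}; see \cite{kojelis} for the case of rational weights. On the positive side, the work of \cite{repetition} shows that recurrent ReLU networks match the WL test with polynomial overhead. Messages that depend on both endpoints appear in \cite{gilmer}. The work of \cite{targeted} compares them with messages that depend only on the sender, finding the two equivalent in a non-uniform setting and different in the uniform one.

The cancellation of equal means on a linear region is used in \cite{aamand,amir}, and in \cite{malach} it is applied on the intervals of a Cantor set to bound gradients. Our lattice arguments rely on the covering radius bound of \cite{rsd}. We also use the replacement of a real functional by a small integer one, as in \cite{franktardos}, the choice of a sublattice by its determinant, as in \cite{grayson}, and randomized nearest-plane rounding \cite{klein}, derandomized by the method of \cite{raghavan}.

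\section{Preliminaries}

Graphs are finite, simple, undirected and unlabeled, and $N(v)$ denotes the neighbors of $v$. Logarithms are in base $2$. The WL test starts from a constant coloring $\chi_0$. The color $\chi_{t+1}(v)$ consists of $\chi_t(v)$ and the multiset of the colors $\chi_t(u)$, $u\in N(v)$. So $\chi_1(v)$ records the degree of $v$, and $\chi_2(v)$ records the degrees of its neighbors. We say that $r$ rounds separate two graphs if their multisets of $\chi_r$-colors differ.

We describe a network one scalar feature at a time. A \textbf{network} is a finite list of \textbf{channels}, each of which assigns a real number to every vertex of the input graph. The \textbf{total} of a channel $f$ is $\sum_v f(v)$. The first channel is the constant $1$, and every other channel $f$ is obtained from earlier channels $g,g_1,g_2,\dots$ in one of four ways:
\begin{enumerate}
\item \emph{Linear:} $f(v)=\sum_i \theta_i g_i(v)$. The coefficients $\theta_i$ may be arbitrary real functions of $\deg v$ and of the totals of the earlier channels.
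\item \emph{Sum:} $f(v)=\sum_{u\in N(v)}g(u)$.
\item \emph{ReLU:} $f(v)=\relu(g(v))=\max\{g(v),0\}$.
\item \emph{Max:} $f(v)$ is the maximum of $g$ over $N(v)$, or over all vertices. An empty maximum is $0$.
\end{enumerate}
The \textbf{size} of the network is the number of ReLU and max channels. The network \textbf{separates} two graphs if some channel has different totals on them. It \textbf{matches $r$ rounds on $n$ vertices} if it separates every pair of graphs with at most $n$ vertices that $r$ rounds of the WL test separate.

This model contains the usual architectures of the form
\[
h_v^{(t)}=\phi_t\Big(h_v^{(t-1)},\ \operatorname*{agg}_{u\in N(v)}\psi_t(h_u^{(t-1)}),\ \operatorname*{agg}_{u}h_u^{(t-1)}\Big),
\]
followed by pooling and an arbitrary readout. Here $\phi_t,\psi_t$ are ReLU networks of any depth, and each aggregation is a sum, a mean, a degree-normalized sum or a maximum. The size is the number of hidden neurons in all the $\phi_t,\psi_t$ together, plus the number of coordinates aggregated by a maximum. A continuous piecewise linear activation with $b$ breakpoints costs $b$ ReLU channels. The dependence of the coefficients on totals amounts to a virtual node of unlimited computational power. We call a network \textbf{plain} if its coefficients are constants and it has no max channels.

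\section{Size and Separation Power}

In this section we bound the size needed to match the WL test. We begin with simple upper bounds that set the scale, and then turn to the lower bound.

\subsection{Upper Bounds}

The following is an instance of the standard bit extraction technique \cite{bartlett}.

\begin{lemma}\label{lem:power}
For every integer $B\ge1$ and every $\omega\in(0,1)$, there is a fully connected ReLU network with $O(B)$ neurons that maps $(h,z)$ to $h\omega^z$, for all $h\in[0,1]$ and all integers $0\le z<2^B$.
\end{lemma}

\begin{proof}
For $i=B-1,\dots,0$, compute the bit $b=\relu(z-2^i+1)-\relu(z-2^i)$ and update
\[
z\leftarrow z-2^ib,\qquad h\leftarrow\omega^{2^i}h+(1-\omega^{2^i})\relu(h-b).
\]
This multiplies $h$ by $\omega^{2^ib}$. Both $z$ and $h$ stay non-negative, so one neuron each carries them to the next layer.
\end{proof}

\begin{theorem}\label{thm:upper}
On $n$ vertices, one round is matched by a plain network of size $O(\log n)$, and two rounds are matched by a plain network of size $O(n\log n)$.
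\end{theorem}

\begin{proof}
The total of $(n+1)^{-\deg v}$ determines the multiset of degrees, and Lemma~\ref{lem:power} computes this channel with $O(\log n)$ neurons. At the same cost we can compute $n^{\deg u}=n^n(1/n)^{n-\deg u}$, and hence the integer $z(v)=\sum_{u\in N(v)}n^{\deg u}<n^n$. Its digits in base $n$ determine $\chi_2(v)$. Another $O(n\log n)$ neurons compute $(n+1)^{-z(v)}$, whose total determines the multiset of these colors.
\end{proof}

\subsection{Lower Bound at Any Depth}

Our main result shows that the jump from logarithmic to polynomial size in Theorem~\ref{thm:upper} is unavoidable.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. For every $S\ge2$ and every network of size at most $S$, there are connected graphs $G,G'$ on a common set of at most $CS^2\log^6S$ vertices, such that:
\begin{enumerate}
\item The network does not separate $G$ and $G'$.
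\item Some $\chi_2$-color covers more than $2/3$ of the vertices of $G$, while every $\chi_2$-color covers less than $1/3$ of the vertices of $G'$.
\item Some vertex has different $\chi_3$-colors in $G$ and $G'$, but the same value in every channel.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
A network that matches two rounds on $n$ vertices has size $\Omega(\sqrt n/\log^3n)$. The same size is needed just to decide whether some $\chi_2$-color covers a majority of the vertices.
\end{corollary}

In particular, a recurrent network that applies a block of $s$ neurons $T$ times needs $sT=\Omega(\sqrt n/\log^3n)$. So a polynomial overhead, as in \cite{repetition}, is necessary even with real weights that depend on $n$.

\subsection{Nested Families of Graphs}

We now construct the hard graphs. Fix positive integers $m,K,R$ with $K\ge100m$ and $R\ge2m$. Let $\X$ be the set of lists $X=(x_1,\dots,x_K)$ of points of $\Z^m$ with
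\begin{equation}\label{eq:moments}
\sum_i x_i=0,\qquad \sum_i x_ix_i^\top=R^2I.
\end{equation}
Every point of such a list has Euclidean norm at most $R$. Put $q=R+1$. Writing $x(j)$ for the $j$-th coordinate of $x$, define
\[
b_j(x)=q+x(j),\qquad b_{m+j}(x)=q-x(j)\qquad(1\le j\le m).
\]
For points of a list in $\X$, these are integers between $1$ and $2q-1$.

The graph $G(X)$ has blocks $V_1,\dots,V_K$ and $U_1,\dots,U_{2m}$, each a copy of $\Z/2q\Z$. We join $z\in V_i$ to the vertices $z+1,\dots,z+b_j(x_i)$ of $U_j$, so the bipartite graph between $V_i$ and $U_j$ is $b_j(x_i)$-regular. Inside $U_j$ we join $z$ to $z\pm1,\dots,z\pm j$. The result is connected.

By (\ref{eq:moments}), the degrees are $2mq$ on every $V_i$ and $Kq+2j$ on $U_j$. These $2m+1$ numbers are distinct and do not depend on $X$. It follows that the $\chi_2$-color of a vertex of $V_i$ determines $x_i$ and is determined by it. Since $b_1(x_i)>0$, the $\chi_3$-color of a vertex of $U_1$ determines $X$ as a multiset.

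A \textbf{cell} is a pair $(\Phi,A)$, where $\Phi$ is a list of $K-k$ integer points for some $k\ge1$, and $A\subseteq\R^m$ is an affine subspace. Its \textbf{members} are the lists in $\X$ that begin with $\Phi$ and whose other $k$ points lie in $A$. The points of $\Phi$ are \textbf{fixed}, and the other points of a member are \textbf{free}. By (\ref{eq:moments}):
\begin{equation}\label{eq:key}
\text{a polynomial of degree at most $2$ has the same sum over the free points of every member.}
\end{equation}
In particular, the free points of each member have mean $p=-\frac1k\sum_{x\in\Phi}x$, which we call the \textbf{center} of the cell. A \textbf{subcell} is a cell $(\Phi',A')$ in which $A'\subseteq A$ and $\Phi'$ extends $\Phi$ by points of $A$. Its members are also members of $(\Phi,A)$.

We pass to subcells in answer to two kinds of requests:
\begin{itemize}
\item \emph{Push.} Given an affine function $\ell$ that is not constant on $A$, return a subcell in which $\ell(y)>\ell(p)$ for every free point $y$ of every member. Here $p$ is the center before the request.
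\item \emph{Freeze.} Given $a\in\{-1,0,1\}^m$, return a subcell $(\Phi',A')$ with $a^\top y$ constant on $A'$.
\end{itemize}

\begin{theorem}\label{thm:cells}
For every integer $Q\ge2$ there are $m,K,R$ as above with $KR=O(Q^2\log^6Q)$, and a strategy that starts from $(\emptyset,\R^m)$ and answers any adaptive sequence of at most $Q$ requests, so that the last cell has:
\begin{enumerate}
\item A member in which some point occurs at least $0.9K$ times.
\item A member in which each of $c,c+y,\dots,c+7y$ occurs at least $K/10$ times as a free point, for some $c$ and some $y\ne0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cells}, and its outline is as follows. To answer a push, we approximate the direction of $\ell$ by an integer vector $a$ of polynomial length, and confine the free points to a level set of $a$ slightly above the center. Since all points have norm at most $R$, they then lie in a thin slab on which $\ell>\ell(p)$. A few fixed points compensate for the change in the mean, and a few more absorb the second moments in the lost directions exactly. A determinant argument shows that a request costs only $O(\log Q)$ dimensions on average. It also shows that the integer points stay dense in the remaining subspace, which keeps the rounding errors small.

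Observe that at most one push makes the sign of any affine function $\ell$ the same on all free points of all members. If $\ell$ is constant on $A$, there is nothing to do. Otherwise we push $\ell$ when $\ell(p)\ge0$, and push $-\ell$ when $\ell(p)<0$. We call this \emph{fixing the sign} of $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Theorem~\ref{thm:cells} with $Q=S$. The graphs $G(X)$ have $2q(K+2m)=O(S^2\log^6S)$ vertices. Call a channel $f$ \emph{settled} on a cell if, on the graphs $G(X)$ of its members:
\begin{itemize}
\item on each $U_j$, and on each $V_i$ with $x_i$ fixed, $f$ equals a constant that depends on the block but not on $X$;
\item on each $V_i$ with $x_i$ free, $f$ equals $\ell_f(x_i)$, for one affine function $\ell_f$ that does not depend on $i$ or $X$.
\end{itemize}
A settled channel stays settled on subcells, and by (\ref{eq:key}) its total is the same for all members. The constant channel is settled. We settle the others in order, with at most one request for each ReLU or max channel.

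\emph{Linear.} The earlier totals and the degrees do not depend on $X$, and all the $V_i$ have the same degree. So the coefficients do not depend on $X$ and agree on all the $V_i$. Hence $f$ is settled.

\emph{Sum.} Let $g$ be settled, with value $g_j$ on $U_j$. On $V_i$ we have $f=\sum_j b_j(x_i)g_j$, which is affine in $x_i$. On $U_j$ we have
\[
f=2j\,g_j+\sum_{x_i\text{ fixed}}b_j(x_i)\,g(V_i)+\sum_{x_i\text{ free}}b_j(x_i)\,\ell_g(x_i).
\]
The polynomial $b_j\ell_g$ has degree at most $2$, so by (\ref{eq:key}) this value does not depend on $X$.

\emph{ReLU.} Fix the sign of $\ell_g$. On the resulting subcell we can take $\ell_f=\ell_g$ or $\ell_f=0$.

\emph{Max.} Every vertex of a $V$-block has neighbors in all the $U$-blocks, and conversely. So it suffices to make the maximum of $g$ over the $V$-blocks independent of $X$. If $\ell_g$ is constant on $A$, this already holds. Otherwise push $-\ell_g$. In each member of the subcell, the points that remain free have $\ell_g<\ell_g(p)$, while $\ell_g(p)$ is the average of $\ell_g$ over the points that were free before. So the maximum is attained at a fixed point.

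In the last cell all channels are settled. Let $X,X'$ be the two members given by Theorem~\ref{thm:cells}, and take $G=G(X)$ and $G'=G(X')$. All totals agree, which gives item 1. Some color covers a fraction at least $0.9K/(K+2m)>2/3$ of $G$. No point occurs more than $0.3K$ times in $X'$, which gives item 2. Any vertex of $U_1$ satisfies item 3.
\end{proof}

The family $\X$ depends only on $S$. This limits how reliable random weights can be, again at any depth.

\begin{corollary}
For every distribution over networks of size at most $S$, there is a pair of graphs with at most $CS^2\log^6S$ vertices that two WL rounds separate, and that the random network fails to separate with probability at least $\exp(-O(S^2\log^7S))$.
\end{corollary}

\begin{proof}
Every network fails on some such pair $G(X),G(X')$ with $X,X'\in\X$. The number of pairs is at most $(2R+1)^{2mK}$, and $2mK\le KR$.
\end{proof}

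\section{Messages That Depend on Both Endpoints}

Up to this point, the nonlinear part of a message depended only on its sender. We now also allow \textbf{edge steps}. An edge step adds the coordinates of
\[
v\mapsto\sum_{u\in N(v)}\psi\big(h(v),h(u)\big)
\]
as new channels. Here $h$ is the vector of all earlier channels, and $\psi$ is a fully connected ReLU network with an affine output layer. The hidden neurons of $\psi$ count towards the size. The \textbf{depth} of the step is the number of hidden layers of $\psi$.

\begin{theorem}\label{thm:edge}
For networks whose edge steps have depth at most $L$, where $L\ge1$, Theorem~\ref{thm:main} holds with graphs of at most $S^{CL}$ vertices, for an absolute constant $C$. For $L=1$ it holds with $O(S^2\log^8S)$ vertices.
\end{theorem}

The proof is in Appendix~\ref{app:edge}. There are two new difficulties. First, one neuron has a different breakpoint for each block $U_j$, and we cannot afford a request for each of them. We handle them together by point location. Second, an edge step multiplies a feature of $v$ by the number of edges on which certain neurons are active, which is quadratic in the point. Freeze requests make these numbers constant.

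The same graphs give a separation between deep and shallow message functions. Define
\[
Z_n(G)=\sum_v\Big(\sum_{u\in N(v)}n^{-\deg u}\Big)^3.
\]

\begin{corollary}\label{cor:depth}
On graphs with at most $n$ vertices:
\begin{enumerate}
\item $Z_n$ is the total of a channel in a network of size $O(\log n)$ with three edge steps.
\item A network with edge steps of depth at most $L$ that separates all pairs with different values of $Z_n$ has size $\Omega(n^{1/(CL)})$, for every fixed $L$. Without edge steps it has size $\Omega(\sqrt n/\log^3n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, start from $f=1$ and apply $f(v)\leftarrow\sum_{u\in N(v)}f(v)\,n^{-\deg u}$ three times. The values stay in $[0,1]$, so Lemma~\ref{lem:power} implements each step with $O(\log n)$ neurons.

For item 2, suppose that the network is so small that the graphs of Theorem~\ref{thm:edge}, or of Theorem~\ref{thm:main}, have at most $n$ vertices. Both proofs end in a cell on which all channels are settled. Take its second member $X'$, and form $X''$ by replacing one free copy of each of $c,c+4y,c+5y$ with $c+y,c+2y,c+6y$. The sets $\{0,4,5\}$ and $\{1,2,6\}$ have equal sums and equal sums of squares. So $X''$ is also a member, and the network does not separate $G(X')$ and $G(X'')$.

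On each $U_j$ the inner sum in $Z_n$ is the same in both graphs. On $V_i$ it is an affine function of $x_i$, whose increment along $y$ is
\[
\tau=n^{-Kq}(1-n^{-2m})\sum_{j=1}^m y(j)\,n^{-2j}.
\]
Since $y$ is a nonzero integer vector with $|y(j)|\le2R<n$, we have $\tau\ne0$. The sums of cubes of the two sets differ by $36$, so the values of $Z_n$ differ by $36\tau^3$.
\end{proof}

Thus a small network with deep message functions can see third moments, which our cells do not preserve. We expect that this is a limitation of the proof, and that the lower bound itself survives.

\begin{conjecture}
A network with edge steps of arbitrary depth that matches two rounds on $n$ vertices has size $n^{\Omega(1)}$.
\end{conjecture}

\appendix

\section{Proof of Theorem~\ref{thm:cells}}\label{app:cells}

We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\preceq$ for the positive semidefinite order. For $E'\subseteq E$ we put $E\ominus E'=E\cap E'^\perp$.

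\subsection{Lattices and Rounding}

A subspace $E\subseteq\R^m$ is \emph{rational} if it is spanned by integer vectors. Let $\Delta(E)$ be the covolume of the lattice $E\cap\Z^m$, with $\Delta(\{0\})=1$. Then $\Delta(E)^2$ is a positive integer, and $\Delta(\R^m)=1$. For rational $E'\subseteq E$, the projection of $E\cap\Z^m$ onto $E\ominus E'$ is a lattice of covolume $\Delta(E)/\Delta(E')$.

A rational subspace $E$ is \textbf{balanced} if
\[
\Delta(E)\le2^{\dim E-\dim E'}\Delta(E')\quad\text{for all rational }E'\subseteq E.
\]
Both $\R^m$ and $\{0\}$ are balanced. A \emph{short chain} is a sequence of rational subspaces $E_0\subset E_1\subset\cdots$ in which the dimension grows by one at each step and $\Delta(E_i)/\Delta(E_{i-1})\le2\sqrt m$. We call $E$ \textbf{tame} if there is a short chain from $\{0\}$ to $E$.

The covering radius of a lattice is the largest distance from a point of its span to the lattice. We use the following consequence of the reverse Minkowski theorem.

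\begin{fact}[\cite{rsd}]\label{fact:rsd}
The covering radius of a full-rank lattice $\Lambda\subset\R^d$ is at most
\[
C_0(1+\log d)^{3/2}\max_W\ \sqrt{\dim W^\perp}\,\det(P_{W^\perp}\Lambda)^{1/\dim W^\perp},
\]
where $C_0$ is an absolute constant and $W$ ranges over the proper subspaces spanned by vectors of $\Lambda$, including $\{0\}$.
\end{fact}

Put $\lambda=\lceil2C_0(1+\log m)^{3/2}\rceil\ge1$.

\begin{lemma}\label{lem:lattice}
Let $E$ be balanced.
\begin{enumerate}
\item If $E'\subset E$ is rational of codimension $d\ge1$ in $E$, then the projection of $E\cap\Z^m$ onto $E\ominus E'$ has covering radius at most $\lambda\sqrt d$.
\item There is a short chain from any rational $E'\subseteq E$ to $E$. In particular, $E$ is tame.
\item If $a\in\Z^m$ is not orthogonal to $E$, then there is a balanced $E'\subseteq E\cap a^\perp$ with
\[
2^{\dim E-\dim E'}\Delta(E')\le2\norm a\,\Delta(E).
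\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $E$ is balanced, projecting $E\cap\Z^m$ along a rational subspace of codimension $j$ in $E$ gives a lattice of covolume at most $2^j$. Item 1 follows from Fact~\ref{fact:rsd}. By Minkowski's theorem, such a lattice has a nonzero vector of length at most $2\sqrt j$. Adjoining this vector to the subspace and repeating gives item 2.

For item 3, let $E_1=E\cap a^\perp$. The projection of $E\cap\Z^m$ onto the line $E\ominus E_1$ is generated by a vector of length $\Delta(E)/\Delta(E_1)$. Its inner product with $a$ is a nonzero integer, so $\Delta(E_1)\le\norm a\Delta(E)$. Choose a rational $E'\subseteq E_1$ that minimizes $2^{-\dim E'}\Delta(E')$. A minimizer exists because $\Delta^2$ is integer valued. It is balanced by minimality, and comparing it with $E_1$ gives the inequality.
\end{proof}

Suppose that $E$ is tame and that $z+E$ contains an integer point. To \textbf{round $z$ along $E$} means to choose $\eps\in E$ with $z+\eps\in\Z^m$.

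\begin{lemma}\label{lem:round}
Any adaptive sequence of roundings can be performed online so that, for every $N$, the first $N$ errors satisfy $\sum_{i\le N}\eps_i\eps_i^\top\preceq104\,m(m+N)I$.
\end{lemma}

\begin{proof}
Let $\gamma=2\sqrt m$. We first describe one random rounding, going down a short chain from $E$ to $\{0\}$. Suppose that the translate of $E_i$ through the current point contains an integer point. Inside it, the translates of $E_{i-1}$ that contain integer points are equally spaced, at most $\gamma$ apart. Move along $E_i\ominus E_{i-1}$ to one of the two that enclose the current point, with probabilities that make the expected move zero.

The moves are in fixed orthogonal directions, have length at most $\gamma$, and form a martingale difference sequence. By Hoeffding's lemma, their sum $\eps$ satisfies $\mathbb E\,e^{t u^\top\eps}\le e^{t^2\gamma^2/2}$ for all real $t$ and unit $u$. Averaging over a centered Gaussian $t$ of variance $1/(2\gamma^2)$ gives $\mathbb E\exp((u^\top\eps)^2/4\gamma^2)\le\sqrt2$.

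Now fix a $\frac12$-net of the unit sphere with at most $5^m$ points, and consider the potential
\[
\sum_{u\text{ in the net}}\exp\Big(\sum_{i\le N}(u^\top\eps_i)^2/4\gamma^2\Big).
\]
At each rounding some outcome multiplies it by at most $\sqrt2$, and we choose such an outcome. Then $\sum_i(u^\top\eps_i)^2\le4\gamma^2(m\ln5+N\ln\sqrt2)$ on the net. Passing to the whole sphere costs a factor of at most $4$, and $64\ln5<104$.
\end{proof}

All roundings below are performed by this rule.

\subsection{Fixing Points}

Assume that $K$ and $R$ are even. For a cell with $k$ free places and center $p$, define
\[
M=R^2I-\sum_{x\in\Phi}xx^\top-kpp^\top.
\]
This is the value that $\sum(y-p)(y-p)^\top$ must take over the free points of any member.

For a positive semidefinite matrix $H$ and a subspace $E$, let $H_E$ be the Schur complement, which is the symmetric matrix defined by
\[
u^\top H_Eu=\min_{z\in E^\perp}(u+z)^\top H(u+z).
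\]
The following properties are immediate from the definition. The range of $H_E$ lies in $E$. The map $H\mapsto H_E$ is monotone, and $I_E=P_E$. If $E'\subseteq E$ then $(H_E)_{E'}=H_{E'}$. If $0\preceq B\preceq H$ and the range of $B$ lies in $E$, then $(H-B)_E=H_E-B$.

A cell $(\Phi,A)$ is \textbf{valid}, with error matrix $D\succeq0$, if:
\begin{enumerate}
\item[(V1)] $A$ is a translate of a tame subspace $E$, and contains both $p$ and an integer point.
\item[(V2)] $\Phi$ consists of pairs $c+y,\,c-y$ with $c,y\in\Z^m$, where $y=0$ is allowed.
\item[(V3)] $M=(R^2I-D)_E$.
\item[(V4)] $k\ge K/10$ and $D\preceq\frac12R^2I$.
\end{enumerate}
We call $E$ the direction of the cell. The cell $(\emptyset,\R^m)$ is valid with $D=0$. In a valid cell, $\frac12R^2P_E\preceq M\preceq R^2P_E$. By (V2), the number $k$ and all entries of $kp$ and of $M+kpp^\top$ are even integers.

Suppose that we fix $r$ further pairs $c_j\pm y_j$, leaving $k'=k-2r\ge K/10$ free places. Expanding the definitions gives
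\begin{equation}\label{eq:update}
p'=p-\frac2{k'}\sum_j(c_j-p),\qquad M'=M-2\sum_jy_jy_j^\top-B,
\end{equation}
where
\begin{equation}\label{eq:B}
B=2\sum_j(c_j-p)(c_j-p)^\top+k'(p'-p)(p'-p)^\top\preceq20\sum_j(c_j-p)(c_j-p)^\top.
\end{equation}
The inequality follows from Cauchy--Schwarz, since $2+4r/k'=2k/k'\le20$.

The next two lemmas give the operations of the strategy. Each is stated under the \emph{budget assumption} that (V4) holds after the operation, which we verify at the end. In both, $\sum\eps\eps^\top$ runs over the roundings made by the operation, and there are at most as many roundings as newly fixed points. The first operation moves the center into a given subspace.

\begin{lemma}[Shift]\label{lem:shift}
Let $(\Phi,A)$ be valid with direction $E$. Let $E'\subset E$ be tame of codimension $d\ge1$ in $E$, and put $F=E\ominus E'$. Let $c'\in A$ be an integer point such that $\delta=P_F(c'-p)$ has norm at most $4\lambda\sqrt d$. Then fixing $2d$ points gives a valid subcell with the same $A$ and with center in $c'+E'$. The error matrix grows by at most $160\,(K^2\lambda^2P_F+\sum\eps\eps^\top)$.
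\end{lemma}

\begin{proof}
Let $k'=k-2d$ and $z_j=j\,(p-\frac{k'}{2d}\delta)$ for $0\le j\le d$. For $0<j<d$, round $z_j$ along $E$. This is possible because $z_j+E$ contains $jc'$. Next, $z_d=\frac k2p-\frac{k'}2(p+\delta)$ and $p+\delta\in c'+E'$. So $z_d+E'$ contains the integer point $\frac k2p-\frac{k'}2c'$, and we round $z_d$ along $E'$. Call the errors $\eps_j$, with $\eps_0=0$. Fix two copies of each of the integer points
\[
c_j=(z_j+\eps_j)-(z_{j-1}+\eps_{j-1})=p-\frac{k'}{2d}\delta+\eps_j-\eps_{j-1}\in A\qquad(1\le j\le d).
\]
By (\ref{eq:update}), the new center is $p+\delta-2\eps_d/k'\in c'+E'$, and $M'=M-B$. The range of $B$ lies in $E$, so (V3) holds with error $D+B$. The bound follows from (\ref{eq:B}) and
\[
\sum_j(c_j-p)(c_j-p)^\top\preceq\frac{k'^2}{2d}\delta\delta^\top+8\sum\eps\eps^\top\preceq8K^2\lambda^2P_F+8\sum\eps\eps^\top.\qedhere
\]
\end{proof}

The second operation removes one dimension.

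\begin{lemma}[Peel]\label{lem:peel}
Let $(\Phi,A)$ be valid with direction $E$. Let $E'\subseteq E_1\subset E$ be tame, with $\dim E_1=\dim E-1$, and suppose that $p+E'$ contains an integer point. Then there is a valid subcell with affine space $p+E_1$ and with center in $p+E'$. It has at most
\[
8\log(2R)+8\log\big(\Delta(E_1)/\Delta(E)\big)
\]
newly fixed points, and the error matrix grows by at most $20\sum\eps\eps^\top$.
\end{lemma}

\begin{proof}
Extend a basis of $E_1\cap\Z^m$ by one vector $y_0$ to a basis of $E\cap\Z^m$, and then to a basis of $\Z^m$. The dual basis contains an integer vector $a\perp E_1$ with $a^\top y_0=1$. It satisfies $\norm{P_Ea}=\Delta(E_1)/\Delta(E)$. Since $p+E'$ contains an integer point, $a^\top p$ is an integer. Therefore
\[
g=\tfrac12Ma=\tfrac12(M+kpp^\top)a-\tfrac12(a^\top p)\,kp
\]
is an integer vector in $E$, and $s=a^\top g$ is an integer with $1\le s\le R^2\norm{P_Ea}^2$.

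Write $s$ in base $4$ with digits in $\{1,2,3,4\}$. Taking $2^i$ as many times as the digit of $4^i$ gives integers $\alpha_1\ge\dots\ge\alpha_r=1$ with
\[
\sum_j\alpha_j^2=s,\qquad\alpha_{j-1}/\alpha_j\in\{1,2\},\qquad r\le4+2\log s.
\]
Put $\alpha_0=\alpha_1$ and $\eps_0=0$. For $j=1,\dots,r$ in turn, let
\[
z_j=\frac{\alpha_j}s\,g-\frac{\alpha_{j-1}}{\alpha_j}\eps_{j-1},\qquad y_j=z_j+\eps_j.
\]
For $j<r$, we obtain $\eps_j$ by rounding $z_j$ along $E_1$. This is possible because $z_j\in E$ and $a^\top z_j=\alpha_j$, so $z_j+E_1$ contains $\alpha_jy_0$. For the last index we put $\eps_r=0$.

The vectors $e_j=y_j-\alpha_jg/s=\eps_j-(\alpha_{j-1}/\alpha_j)\eps_{j-1}$ lie in $E_1$, and the sum $\sum_j\alpha_je_j$ telescopes to zero. This has two consequences. First, $\sum_j\alpha_jy_j=g$. As $\alpha_r=1$, the last vector $y_r$ is also an integer vector. Second, the cross terms vanish in
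\[
2\sum_jy_jy_j^\top=\frac{2gg^\top}s+2\sum_je_je_j^\top=\frac{Maa^\top M}{a^\top Ma}+2\sum_je_je_j^\top.
\]
Since $E_1^\perp=E^\perp+\R a$ and $M$ vanishes on $E^\perp$, we have $M-Maa^\top M/(a^\top Ma)=M_{E_1}$.

Now round $p$ along $E'$ a total of $r$ times, obtaining integer points $c_1,\dots,c_r\in p+E'$. Fix the pairs $c_j\pm y_j$, which lie in $A$. By (\ref{eq:update}), the new center lies in $p+E'$, and
\[
M'=(R^2I-D)_{E_1}-\Big(2\sum_je_je_j^\top+B\Big).
\]
The matrix in parentheses has range in $E_1$, so adding it to $D$ gives (V3). By the triangle inequality, $\sum_je_je_j^\top\preceq9\sum_j\eps_j\eps_j^\top$. Together with (\ref{eq:B}), this bounds the growth of $D$. Finally, we fixed $2r\le8+4\log s$ points, which is within the stated bound.
\end{proof}

\subsection{The Strategy}

For a positive integer $\beta$, set
\[
m=2\beta Q,\qquad K=100\beta m,\qquad R=20K\lambda.
\]
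Then $R\sqrt m=O(\beta^3Q^2)$, so we can choose $\beta=O(\log Q)$ with $6R\sqrt m\le2^\beta$. This gives $KR=O(Q^2\log^{11/2}Q)$.

Between requests, the cell is valid and its direction $E$ is balanced. Given a balanced $E'\subset E$ and a point $c'$ as in Lemma~\ref{lem:shift}, we \textbf{descend} to $c'+E'$ as follows. We first shift, and then peel down a short chain between $E'$ and $E$. Such a chain exists by Lemma~\ref{lem:lattice}, and all its subspaces are tame because $E'$ is. The result is a valid subcell with affine space $c'+E'$.

Write $F=E\ominus E'$ and $\rho=\lambda\sqrt{\dim F}\ge1$. By Lemma~\ref{lem:lattice}, an integer point $c'\in A$ can be chosen so that $\delta=P_F(c'-p)$ is within $\rho$ of any given target in $F$. Every target of norm at most $3\rho$ thus yields a point that Lemma~\ref{lem:shift} allows.

\paragraph{Freeze.} If $a\perp E$, keep the cell. Otherwise take $E'$ from item 3 of Lemma~\ref{lem:lattice}, and descend with target $0$.

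\paragraph{Push.} Let $w\in E$ be the unit vector in the direction of $P_E\nabla\ell$. Let $a$ be an integer vector nearest to $2R\sqrt m\,w$. Their distance is at most $\sqrt m/2$, so $\norm a\le3R\sqrt m$ and $a^\top w>0$. Take $E'$ from item 3 of Lemma~\ref{lem:lattice}. Since $a\perp E'$, we have $\norm{P_{E'}w}\le1/(4R)$, and hence $\norm{P_Fw}^2\ge2/3$. Descend with target $3\rho P_Fw$. Then
\[
w^\top\delta\ge3\rho\norm{P_Fw}^2-\rho\ge1.
\]
Let $y$ be a free point of a member of the new cell. We have $P_F(y-p)=\delta$. Also $\norm{y-p}\le2R$, because the old center $p$ is an average of points of the same member. Therefore
\[
w^\top(y-p)=w^\top\delta+w^\top P_{E'}(y-p)\ge1-\tfrac12>0,
\]
which means that $\ell(y)>\ell(p)$.

\paragraph{The two members.} Each request multiplies $2^{m-\dim E}\Delta(E)$ by at most $6R\sqrt m\le2^\beta$. As $\Delta(E)\ge1$, the last cell has $\dim E\ge m-\beta Q\ge1$. We continue from it in two alternative ways.

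For the first member, descend with $E'=\{0\}$ and target $0$. The affine space becomes a single integer point $c'$, so $p=c'$ and $M=0$. Appending $k$ copies of $c'$ to the fixed points therefore gives a list satisfying (\ref{eq:moments}). It is a member of every earlier cell, and the count below shows that $k\ge0.9K$.

For the second member, use Lemma~\ref{lem:lattice} to choose an integer point $c\in A$ with $\norm{c-p}\le\lambda\sqrt m$, and a nonzero integer vector $y\in E$ with $\norm y\le2\sqrt m$. Fix $K/10$ copies of each of $c,c+y,\dots,c+7y$. These form $0.4K$ pairs of equal points of $A$, all within $15\lambda\sqrt m$ of $p$. Under the budget assumption, (\ref{eq:update}) and (\ref{eq:B}) show that the cell stays valid, and that the error matrix grows by at most $1800K\lambda^2mI\preceq18K^2\lambda^2I$. Now finish as for the first member.

\paragraph{The budget.} It remains to check (V4). We use induction on the operations, along either of the two continuations. Assume that the cell was valid before each operation up to the current one, and consider all these operations together.

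The shifts fix at most $2m$ points. There are at most $m$ peels, and the ratios of covolumes in Lemma~\ref{lem:peel} telescope to $\Delta(E_1)$, where $E_1$ is the most recent direction. Since $E_1$ is tame, $\Delta(E_1)\le(2\sqrt m)^m$. So the shifts and peels fix at most
\[
2m+8m\log(4R\sqrt m)\le10\beta m=K/10
\]
points. Hence $k\ge0.9K$ along the first continuation, and $k\ge0.1K$ along the second. The stated bounds on the growth of $D$ therefore apply.

The subspaces $F$ of different shifts are mutually orthogonal, so their projections sum to at most $I$. There are at most $K/10$ roundings, and $m\le K/100$. By Lemma~\ref{lem:round},
\[
D\preceq\Big(160K^2\lambda^2+160\cdot104\,m\big(m+\tfrac K{10}\big)+18K^2\lambda^2\Big)I\preceq200K^2\lambda^2I=\tfrac12R^2I.
\]
This proves (V4) and completes the proof. \qed

\section{Proof of Theorem~\ref{thm:edge}}\label{app:edge}

We use the following result on point location.

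\begin{fact}[\cite{meiser}, see also \cite{klm}]\label{fact:location}
There is an absolute constant $\kappa$ such that, for any $N\ge2$ affine functions on $\R^d$, there is a decision tree of depth at most $(d+1)^\kappa\log N$ that determines the signs of all of them at any input point. Each node of the tree tests the sign ($+$, $0$ or $-$) of an affine function of the input.
\end{fact}

We follow the proof of Theorem~\ref{thm:main}, and only need to settle the channels of an edge step. Suppose that all earlier channels are settled, and that $\psi$ has $W$ hidden neurons in at most $L$ layers. We may assume $W\ge1$, since an affine $\psi$ is covered by linear and sum channels. Messages on edges that do not touch the block of a free point are already independent of the member.

Consider the messages between the block of a free point $y$ and the block $U_j$, in one of the two directions. The input to the first hidden layer has the form $\theta(y)+\eta_j$. Here $\theta$ is an affine map with at most $W$ coordinates that does not depend on $j$, and $\eta_j$ is a constant vector.

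\paragraph{Fixing the activations.} We go over the neurons layer by layer, and arrange that the activation $s_{ij}\in\{0,1\}$ of neuron $i$ on these edges depends only on $j$. Suppose that this holds for the neurons of the earlier layers. Then for each of the $2m$ values of $j$, the input of neuron $i$ is an affine function of $\theta(y)$. Take the tree of Fact~\ref{fact:location} for these $2m$ functions. Each of its tests is an affine function of $y$, so we can walk down the tree, fixing the sign of each test with at most one push. Afterwards all free points reach the same leaf, which determines $s_{ij}$ for every $j$.

Doing this for all neurons and both directions takes at most $2W(W+1)^\kappa\log(2m)$ requests. When $L=1$, the $2m$ functions for one neuron differ only by constants. Binary search then reduces the total to $O(W\log m)$ requests.

\paragraph{Messages into $U_j$.} The message from the block of a free point $y$ is now affine in $y$, and a vertex of $U_j$ receives $b_j(y)$ copies of it. By (\ref{eq:key}), the sum over the free points is the same for all members.

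\paragraph{Messages out of $U_j$.} Let $\pi$ range over the at most $W^L$ paths that choose one neuron in each hidden layer, and let $\pi_1$ be the first neuron of $\pi$. With the activations fixed, the message from $U_j$ to the block of $y$ equals
\[
\zeta_j+\sum_\pi\omega_\pi\,\theta_{\pi_1}(y)\prod_{i\in\pi}s_{ij},
\]
for constant vectors $\zeta_j$ and $\omega_\pi$. So a vertex of this block receives in total
\[
\sum_{j=1}^{2m}b_j(y)\,\zeta_j+\sum_\pi\omega_\pi\,\theta_{\pi_1}(y)\Big(\sum_{j=1}^{2m}b_j(y)\prod_{i\in\pi}s_{ij}\Big).
\]
By the definition of $b_j$, the expression in parentheses is a constant plus $a_\pi^\top y$, with $a_\pi\in\{-1,0,1\}^m$. We freeze every $a_\pi$. The received sum is then affine in $y$, so the new channels are settled.

\paragraph{Counting the requests.} The whole network needs at most $S+S^L+2S(S+1)^\kappa\log(2m)$ requests. In Theorem~\ref{thm:cells} we have $\log m=O(\log Q)$, so $Q=S^{cL}$ suffices for a large enough absolute constant $c$. The graphs then have $O(Q^2\log^6Q)\le S^{CL}$ vertices. For $L=1$ we need $O(S\log m)$ requests, so $Q=O(S\log S)$ suffices and the graphs have $O(S^2\log^8S)$ vertices. The three conclusions follow as in the proof of Theorem~\ref{thm:main}. \qed

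\end{document}
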